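\documentclass{elsart}

\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{A converse to the displacement rank principle for totally nonsingular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cauchy-like structure survives Gaussian elimination with any choice of pivots. A converse is proved for matrices with no zero minor, which include the strictly totally positive ones. If a nonzero polynomial vanishes on all the $k\times k$ submatrices of all the Schur complements of such a matrix, then the matrix is Cauchy-like. Its displacement rank is bounded, non-explicitly, in terms of $k$ and the degree of the polynomial, whatever the size of the matrix. Hence a class of such matrices which is closed under submatrices and Schur complements has, in order $n$, either $n^2$ or $O(n)$ algebraically independent entries. The underlying theorem is also applied to collocation matrices of analytic strictly totally positive systems. Their Neville multipliers can be generated node by node with boundedly many registers and operations per entry, as for the Said-Ball basis, only if every set of consecutive columns spans the same space as boundedly many row-scaled Vandermonde blocks.
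\end{abstract}

\end{frontmatter}

\section{Introduction}

Many fast and accurate methods of numerical linear algebra work with the few parameters which define a structured matrix, and never form its entries. Surveys can be found in \cite{KS} for speed and in \cite{DDHK} for accuracy.

For a nonsingular totally nonnegative matrix $A$, the accurate algorithms of Koev \cite{KOEV07} need as input the bidiagonal decomposition $\mathcal{BD}(A)$, which consists of the multipliers and pivots of Neville elimination \cite{GP92}. Fast ways of computing it have been found one family at a time (see \cite{DKM}). Marco and Mart\'{\i}nez \cite{MM} obtained it in $O(n^2)$ operations for the collocation matrices of the Said-Ball basis. General analytic bases have been treated by means of symmetric functions \cite{DM}.

The Said-Ball case is suggestive. These matrices, unlike the Bernstein-Vandermonde ones, are not diagonal scalings of Vandermonde matrices, and no displacement equation appears in \cite{MM}. Nevertheless, every stage of the elimination is again described by a few parameters. This raises the question of {\it which structures can survive elimination}.

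The standard sufficient condition is low displacement rank \cite{KKM,KS}. If $X$ and $Y$ are diagonal and $XA-AY$ has small rank, then $A$ is called {\it Cauchy-like}, and the property passes to all its submatrices and Schur complements. Fast Gaussian elimination with pivoting rests on this fact \cite{GKO,HEINIG}. That theory, up to the recent work \cite{KN}, starts from a given displacement equation. To our knowledge, it has not been shown that such an equation must exist.

In this work we prove that it must, for matrices which are {\it totally nonsingular}, that is, which have no zero minor (Theorem 4.1):

{\it If a nonzero polynomial of degree at most $D$ vanishes on all the $k\times k$ submatrices of all the Schur complements of a totally nonsingular matrix $A$, then there are diagonal matrices $X$, $Y$ such that $XA-AY$ has rank at most $r$ and no number occurs more than $r$ times on their diagonals. The bound $r$ depends only on $k$ and $D$.}

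No nodes or generators are assumed, and the polynomial is arbitrary. Consider, for instance, a class of totally nonsingular matrices which is closed under submatrices and Schur complements. If for a single order $k$ its members are given by finitely many algebraic formulas in fewer than $k^2$ parameters, then the whole class is Cauchy-like and depends on $O(n)$ parameters in order $n$. Intermediate growth, such as $n\log n$ or $n^{3/2}$, cannot occur.

We derive this from a theorem on interpolation spaces (Theorem 3.1), which also applies to Neville elimination. For analytic strictly totally positive systems, recurrences like those of \cite{MM} can exist only if every span of consecutive basis functions is a sum of boundedly many weighted polynomial spaces in one variable (Theorem 5.1). This restricts a precisely defined type of algorithm, and is not a lower bound for all algorithms. The proofs use compactness and give no explicit value of $r$.

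The closest earlier results are geometric. Castelnuovo's lemma \cite{GH} says that sufficiently many points in general position which impose the least possible number of conditions on quadrics lie on a rational normal curve. In matrix terms, it recognizes scaled Cauchy matrices. Our proof is guided by the known principle that varieties of small degree relative to their codimension are scrolls \cite{HOR,ION}. The version we need is proved below. We use ultraproducts to obtain uniform bounds in algebraic geometry, as is done in \cite{BGT}. The main new step is to regard pivoting as projection, and to choose the pivots which maximize the excess of the degree over its lower bound. This choice forces all the points onto a single scroll.

Section 2 collects the facts we need about displacement rank and projective varieties. The structure theorem is proved in Section 3. It is applied to Gaussian elimination in Section 4 and to the bidiagonal decomposition in Section 5. Some examples are given in Section 6.

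\section{Basic results on displacement rank and projective varieties}

\subsection{Displacement rank}

Let $A$ be a totally nonsingular complex $m\times n$ matrix, and let $A[I|J]$ be its submatrix with rows $I$ and columns $J$. The {\it Schur complements} of $A$ are the matrices
$$
A[I^c|J^c]-A[I^c|J]\,A[I|J]^{-1}A[I|J^c],\qquad |I|=|J|,
$$
including $A$ itself for $I=J=\emptyset$. Their $k\times k$ submatrices will be called the {\it $k$-blocks} of $A$.

We say that a matrix $A$ is {\it $r$-Cauchy-like} if there are complex matrices $X=\mathrm{diag}(x_i)$ and $Y=\mathrm{diag}(y_j)$ such that $\mathrm{rank}(XA-AY)\le r$ and no number occurs more than $r$ times in the list $x_1,\ldots,x_m,y_1,\ldots,y_n$. The second condition excludes trivial choices such as $X=Y=0$. It implies that, apart from at most $r$ entries in each row,
$$
a_{i,j}=\frac{g_i^Th_j}{x_i-y_j},\qquad g_i,h_j\in\C^r. \eqno(2.1)
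$$

Submatrices and Schur complements of an $r$-Cauchy-like matrix are $r$-Cauchy-like \cite{GKO}. Indeed, if $B=A_{22}-A_{21}A_{11}^{-1}A_{12}$, then
$$
X_2B-BY_2=\begin{pmatrix}-A_{21}A_{11}^{-1}&\ \mathrm{Id}\end{pmatrix}(XA-AY)\begin{pmatrix}-A_{11}^{-1}A_{12}\\ \mathrm{Id}\end{pmatrix}.
$$

\subsection{Projective varieties}

Let $K$ be an algebraically closed field of characteristic zero. Varieties are projective, reduced and irreducible. A variety is {\it nondegenerate} if it lies in no hyperplane. Let $Z\subset\PP^{p-1}$ be a nondegenerate variety of dimension $\alpha\ge1$. We use the theorems of B\'ezout and Bertini and the following classical facts (see \cite{GH,MUM}, and \cite{KOL} for ruled surfaces).

\begin{itemize}
\item[(G1)] The {\it excess} $e(Z)=\deg Z-(p-\alpha)$ is nonnegative.

\item[(G2)] If projection from a point $a$ is generically finite of degree $\mu$ on $Z$, and $Z'$ is the closure of the image, then $\deg Z=\mu\deg Z'+\mathrm{mult}_aZ$. If $a\notin Z$, the projection is finite and the multiplicity is zero.

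\item[(G3)] If $Z$ has codimension at least two, projection from a general point of $Z$ is birational onto its image (the trisecant lemma). By (G2), it preserves the excess.

\item[(G4)] A surface which contains two distinct lines through its general point has degree at most two.
\end{itemize}

We call any linear space of dimension $\alpha-1$ contained in $Z$ a {\it ruling} of $Z$. We write $\PP(W^*)$ for the space of lines in the dual of $W$, and $E_\gamma$ for the fibre at $\gamma$ of a vector bundle $E$. The next three lemmas are standard.

\medskip
{\bf Lemma 2.1.} {\it Let $Z\subset\PP(W^*)$ be a nondegenerate variety of dimension $\alpha\ge 1$ and degree $d\ge3$ with infinitely many rulings. Then there are a smooth projective curve $\Gamma$ and a vector bundle $E$ on $\Gamma$, of rank $\alpha$ and degree $d$, generated by $W\subset H^0(E)$, with the following properties. The spaces $\Lambda_\gamma=\PP(E_\gamma^*)$, $\gamma\in\Gamma$, are rulings, they cover $Z$, and they include all but finitely many of the rulings. A general point of $Z$ lies on $\Lambda_\gamma$ for exactly one $\gamma$.}

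{\bf Proof.} A general point of $Z$ lies on at most one ruling. This is trivial if $\alpha=1$. If it failed for $\alpha\ge2$, a general two-dimensional linear section of $Z$ would be a surface of degree $d$ with two distinct lines through its general point, contrary to (G4).

The rulings form an infinite closed subset of a Grassmannian, and the members of any irreducible curve in this subset cover $Z$. Hence there is exactly one such curve. Let $\Gamma$ be its normalization and $E$ the pullback of the tautological quotient of $W$. The natural map $\PP(E^*)\to Z$ is birational, and so $\deg E=\deg Z$. Finally, $W$ embeds in $H^0(E)$ because $Z$ is nondegenerate. $\Box$

\medskip
{\bf Lemma 2.2.} {\it Suppose that forgetting the last coordinate maps $Z'\subset\PP^p$ birationally onto $Z\subset\PP^{p-1}$. Regard that coordinate as a rational section $\lambda$ of $\OO(1)$ on the normalization $\widetilde Z$ of $Z$. Then the polar divisor of $\lambda$ has degree at most $\deg Z'-\deg Z$ with respect to $\OO(1)$.}

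{\bf Proof.} Let $\delta$ be this degree and $\alpha=\dim Z$. By Bertini's theorem, $\alpha-1$ general hyperplanes of $\PP^{p-1}$ cut on $\widetilde Z$ a smooth irreducible curve. On it, $\OO(1)$ has degree $\deg Z$ and $\lambda$ has $\delta$ poles, counted with multiplicity. The coordinates of $\PP^{p-1}$ together with $\lambda$ map it birationally onto a curve of degree $\deg Z+\delta$. This image is a component of the intersection of $Z'$ with $\alpha-1$ hyperplanes, so its degree is at most $\deg Z'$. $\Box$

\medskip
{\bf Lemma 2.3.} {\it If a vector bundle $E$ of rank $\alpha$ on a smooth projective curve is generated at some point by its global sections, then $\dim H^0(E)\le\deg E+\alpha$.}

{\bf Proof.} There is an injection $\OO^\alpha\to E$, whose cokernel has length $\deg E$. $\Box$

\section{The structure theorem}

Let $\Omega$ be a finite set. An $N$-dimensional space $V\subset\C^\Omega$ is a {\it Haar space} if no nonzero element of $V$ has $N$ zeros. For $S\subset\Omega$ with $|S|\le N$, the space
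$$
V_S=\{f\in V:\ f=0\mbox{ on }S\}
$$
then has dimension $N-|S|$. It is what remains of $V$ after elimination with pivots in $S$. We say that $V$ is {\it $r$-structured} if there is a function $x:\Omega\to\C$ which takes no value more than $r$ times and satisfies
$$
\dim(V+xV)\le N+r.
$$

\medskip
{\bf Theorem 3.1.} {\it For all positive integers $q$ and $D$ there is an integer $r$ with the following property. Let $V$ be a Haar space of dimension $N$ on a finite set $\Omega$. Suppose that, for every $S\subset\Omega$ with $N-q$ elements, a basis $z_1,\ldots,z_q$ of $V_S$ satisfies
$$
F_S(z_1,\ldots,z_q)=0\quad\mbox{on }\Omega
$$
for some nonzero polynomial $F_S$ of degree at most $D$. Then $V$ is $r$-structured.}

\medskip
If $V$ is spanned by real functions, $x$ can be taken real at the price of doubling $r$. It suffices to replace it by $\mathrm{Re}\,x+\theta\,\mathrm{Im}\,x$ for a generic real $\theta$.

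The proof takes up the rest of this section and is by contradiction. Fix $q$ and $D$. Suppose that for each $\nu\ge1$ there is a space $V_\nu\subset\C^{\Omega_\nu}$, of dimension $N_\nu$, which satisfies the hypothesis and is not $\nu$-structured. Trying an injective $x$ shows that
$$
N_\nu>\nu,\qquad |\Omega_\nu|-N_\nu>\nu. \eqno(3.1)
$$

\subsection{The limit configuration}

Fix a nonprincipal ultrafilter on the positive integers. Let $K$, $\Omega$ and $V$ be the ultraproducts of copies of $\C$, of the $\Omega_\nu$ and of the $V_\nu$. Then $K$ is algebraically closed of characteristic zero, and $V$ is a $K$-space of functions $\Omega\to K$. Sets and functions represented by sequences of sets and functions are called {\it internal}. By \L o\'s's theorem \cite{CK}, a first-order statement about internal objects is true if and only if it is true for almost all $\nu$, in the sense of the ultrafilter.

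Let $p$ be an ordinary positive integer. An internal set $S=(S_\nu)$ has {\it order} $p$ if $|S_\nu|=N_\nu-p$ for almost all $\nu$. Then $\dim_KV_S=p$, and both $S$ and $\Omega\setminus S$ are infinite by (3.1). Evaluation at $\omega\notin S$ defines a {\it marked point}
$$
\varphi_S(\omega)\in\PP(V_S^*)=\PP^{p-1}.
$$
By the Haar property, any $p$ marked points are linearly independent. In particular, a hyperplane contains only finitely many of them. For $p\ge2$, adding $\omega$ to $S$ amounts to projecting from $\varphi_S(\omega)$.

Let $\mathcal{X}_S$ be the Zariski closure of the set of marked points. In each irreducible component of $\mathcal{X}_S$ the marked points are dense. Thus every component of positive dimension is nondegenerate.

\medskip
{\bf Lemma 3.2.} {\it There are integers $\alpha\ge1$ and $D_0$ such that:
\begin{itemize}
\item[(a)] $\mathcal{X}_S=\PP^\alpha$ for some $S$ of order $\alpha+1$;
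\item[(b)] $\dim\mathcal{X}_S\le\alpha$ for every $S$ of any order;
\item[(c)] for every $S$ of order $\alpha+2$, the set $\mathcal{X}_S$ lies on a hypersurface of degree at most $D_0$.
\end{itemize}}

{\bf Proof.} Let $S$ have order $p>q$, and let $z_1,\ldots,z_p$ be the Lagrange basis of $V_S$ for some $p$ points outside $S$. Any $q$ of these functions form a basis of a space $V_{S'}$ with $S'$ of order $q$, and so they satisfy a nonzero polynomial equation on $\Omega$. Therefore the closure in $K^p$ of the set of vectors $(z_1(\omega),\ldots,z_p(\omega))$ has dimension less than $q$. It follows that $\mathcal{X}_S\ne\PP^{p-1}$.

On the other hand, $\mathcal{X}_S=\PP^1$ when $S$ has order two. So there is a largest $\alpha\ge1$ for which (a) holds. For every $S'$ of order $\alpha+2$, a basis of $V_{S'}$ then satisfies a nonzero homogeneous equation. The previous argument, with $\alpha+2$ in place of $q$, shows that the affine cone over any $\mathcal{X}_S$ has dimension at most $\alpha+1$. This is (b).

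For (c), choose for each large $\nu$ a set $S_\nu$ with $N_\nu-\alpha-2$ elements which maximizes the least degree of a hypersurface through its marked points. The marked points of $S=(S_\nu)$ lie on a hypersurface of some degree $D_0$. Hence the maximum is at most $D_0$ for almost all $\nu$, which gives (c). $\Box$

\subsection{Extremal pairs}

A {\it pair of order $p$} is a couple $(S,Z)$, where $S$ has order $p$ and $Z$ is an $\alpha$-dimensional component of $\mathcal{X}_S$. By Lemma 3.2(b), this just means that $Z$ is an $\alpha$-dimensional variety in which the marked points are dense. There are two operations on pairs.

{\it Projection.} If $\omega\notin S$ and projection from $\varphi_S(\omega)$ is generically finite on $Z$, then $S\cup\{\omega\}$ and the closure of the image form a pair of order $p-1$.

{\it Lifting.} If $j\in S$, there is a pair $(S\setminus\{j\},Z')$ of order $p+1$ whose projection is $(S,Z)$. To see this, take the points $\varphi_{S\setminus\{j\}}(\omega)$ with $\omega\notin S$ and $\varphi_S(\omega)\in Z$. Some component $Z'$ of their closure dominates $Z$, and it has dimension $\alpha$ by Lemma 3.2(b). We call any pair with this projection, or its variety $Z'$, a {\it lift of $Z$ at $j$}.

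By lifting and Lemma 3.2(a), there are pairs of every order $p\ge\alpha+1$. Let $c_p$ be the supremum of $e(Z)$ over all pairs of order $p$. Lemma 3.2(c) shows that $c_{\alpha+2}$ is finite. For $p\ge\alpha+3$ the centre in (G3) can be chosen among the marked points, so that $0\le c_p\le c_{p-1}$. Consequently there are integers $c$ and $p_0$ such that
$$
c_p=c\quad\mbox{for all }p\ge p_0 .
$$
We call a pair {\it extremal} if its excess is $c$ and its order satisfies
$$
p>p_0,\qquad p-\alpha>c+2. \eqno(3.2)
$$
Extremal pairs exist, and their degree $d=p-\alpha+c$ is at least three.

\medskip
{\bf Lemma 3.3.} {\it If $(S,Z)$ is extremal, then $Z$ contains every marked point.}

{\bf Proof.} Otherwise, project from a marked point outside $Z$. By (G2) we get a pair of order $p-1$ and degree $d/\mu$. If $\mu\ge2$, then (G1) gives $p-\alpha+c\ge2(p-1-\alpha)$, contrary to (3.2). If $\mu=1$, the new pair has excess $c+1$, contrary to $c_{p-1}=c$. $\Box$

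\medskip
Let $(S,Z)$ be extremal. A lift of $Z$ has degree at most $d+1$, because $c_{p+1}=c$. By (G2), it projects birationally onto $Z$ and has degree $d$ or $d+1$. We call $j\in S$ {\it regular} if some lift at $j$ has degree $d+1$. That lift is again extremal. By Lemma 3.3 it equals $\mathcal{X}_{S\setminus\{j\}}$, and we denote it by $Z_j$.

Fix a set $T$ of $p$ points outside $S$. For $j\in S$, let $\ell_j\in V$ be the Lagrange function which is $1$ at $j$ and $0$ on the rest of $S\cup T$. Then $V_{S\setminus\{j\}}=V_S\oplus K\ell_j$, so that $\ell_j$ is the additional coordinate of a lift at $j$.

\medskip
{\bf Lemma 3.4.} {\it If $(S,Z)$ is extremal, then all but finitely many $j\in S$ are regular, and $Z$ has infinitely many rulings.}

{\bf Proof.} Let $H=H^0(\widetilde Z,\OO(1))$, and suppose that $j_1,\ldots,j_h$ are not regular. Lift $Z$ successively at these $h$ elements, obtaining a variety $Z''$. Forgetting all the new coordinates except $\ell_{j_i}$ projects $Z''$ onto a lift of $Z$ at $j_i$, which has degree $d$. By Lemma 2.2, the coordinate $\ell_{j_i}$ on $Z''$ is the pullback of an element of $H$. Since $Z''$ is nondegenerate, these elements are linearly independent. Thus $h\le\dim H$.

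For regular $j$, let $\lambda_j$ be the rational section on $\widetilde Z$ given by the coordinate $\ell_j$ of $Z_j$. Since $Z_j$ contains all its marked points, $\lambda_j$ agrees with $\ell_j$ at all the marked points in a dense open subset of $Z$. A nonzero finite combination of the $\ell_j$ has only finitely many zeros outside $S$. Hence the $\lambda_j$ are linearly independent.

The sections with poles bounded by a given divisor form a finite-dimensional space. Therefore infinitely many different divisors occur as polar divisors of the $\lambda_j$. By Lemma 2.2 they have degree at most one. An effective divisor of degree one is prime and maps onto a ruling of $Z$. As $\widetilde Z\to Z$ is finite, there are infinitely many rulings. $\Box$

\subsection{Construction of the displacement}

From now on we fix an extremal pair $(S,Z)$ and write $W=V_S$. Let $\Gamma$, $E$ and $\Lambda_\gamma$ be given by Lemma 2.1. Observe that $\varphi_S(\omega)\in\Lambda_\gamma$ if and only if evaluation at $\omega$, as a functional on $W$, factors through $W\to E_\gamma$. Each $\Lambda_\gamma$ contains at most $\alpha$ marked points.

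\medskip
{\bf Lemma 3.5.} {\it For all but finitely many $\omega\notin S$ there is exactly one $\gamma\in\Gamma$ with $\varphi_S(\omega)\in\Lambda_\gamma$.}

{\bf Proof.} There is at least one, by Lemma 3.3. Suppose that infinitely many $\omega$ have two such parameters, and fix $\gamma_0\in\Gamma$. We choose among them $\omega_1,\ldots,\omega_{c+1}$ so that no two lie on a common $\Lambda_\gamma$ and each space
$$
W_i=\{f\in W:\ f(\omega_1)=\cdots=f(\omega_i)=0\}
$$
maps onto $E_{\gamma_0}$. The latter holds for $W_0=W$. If it holds for some $i\le c$, then $\dim W_i=p-i>\alpha$, and so a nonzero $f\in W_i$ maps to zero in $E_{\gamma_0}$. Choose $\omega_{i+1}$ with $f(\omega_{i+1})\ne0$, lying on no $\Lambda_\gamma$ through an earlier point. Then $W_i=W_{i+1}\oplus Kf$, so $W_{i+1}$ still maps onto $E_{\gamma_0}$. This choice excludes only finitely many points. Indeed, the earlier points lie outside $\Lambda_{\gamma_0}$ by construction, so each of them lies on finitely many $\Lambda_\gamma$.

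Put $m=c+1$. The chosen points give nonzero functionals on the fibres of $E$ at $2m$ distinct points of $\Gamma$. Their kernels define a subsheaf $E'\subset E$ of rank $\alpha$ and degree $d-2m$. We have $W_m\subset H^0(E')$, and $W_m$ generates $E'$ at a general point. Lemma 2.3 gives
$$
p-m\le d-2m+\alpha=p+c-2m,
$$
that is, $m\le c$. This is a contradiction. $\Box$

\medskip
{\bf Lemma 3.6.} {\it There are a cofinite subset $\Omega'$ of $\Omega\setminus(S\cup T)$, an integer $h$, an internal function $x:\Omega'\to K$ which takes no value more than $h$ times, and a finite-dimensional space $U$ of internal functions on $\Omega'$, with the following property. For every regular $j$ there is $y_j\in K$ such that}
$$
(x-y_j)\,\ell_j|_{\Omega'}\in U. \eqno(3.3)
$$

{\bf Proof.} We first establish the relation on $\Gamma$. Let $j$ be regular. Since $Z_j$ is extremal, Lemmas 3.4 and 2.1 provide a curve $\Gamma_j$ and a bundle $E^j$ of degree $d+1$, generated by $W\oplus K\ell_j$. A general ruling of $Z_j$ misses the centre of the projection onto $Z$. Otherwise $Z_j$ would be a cone with that vertex, and the projection would not be generically finite. So a general ruling of $Z_j$ projects onto a ruling of $Z$. Since the projection is birational, it induces a birational map $\Gamma_j\to\Gamma$, and we use this isomorphism to identify the curves.

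The subsheaf of $E^j$ generated by $W$ is a torsion-free quotient of $W\otimes\OO_\Gamma$ which agrees with $E$ generically. It therefore equals $E$. As $\deg E^j-\deg E=1$, the quotient $E^j/E$ has length one and is supported at a point $\gamma_j$. Thus $\ell_j$ is a rational section of $E$ with a single simple pole, at $\gamma_j$.

Choose a nonconstant rational function $\xi$ on $\Gamma$, with polar divisor $Q$. Put $y_j=\xi(\gamma_j)$ if $\gamma_j$ is not a pole of $\xi$, and $y_j=0$ otherwise. In both cases
$$
u_j:=(\xi-y_j)\ell_j\in H^0(E(2Q)),
$$
and this finite-dimensional space does not depend on $j$.

We now evaluate at the marked points. Let $\Omega'$ consist of those $\omega\notin S\cup T$ for which the parameter $\gamma(\omega)$ of Lemma 3.5 is unique and is not a pole of $\xi$. Define $x(\omega)=\xi(\gamma(\omega))$. This function takes no value more than $h=\alpha\deg Q$ times. Let $\varepsilon_\omega$ be the functional on $E_{\gamma(\omega)}$ which induces evaluation at $\omega$ on $W$. Let $U$ be the space of the functions
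$$
\omega\mapsto\varepsilon_\omega\big(u(\gamma(\omega))\big),\qquad u\in H^0(E(2Q)).
$$
These functions and $x$ are constructible functions of the values at $\omega$ of a basis of $W$. Hence they are internal.

Let $\omega\in\Omega'$. By Lemma 3.3, $\varphi_{S\setminus\{j\}}(\omega)\in Z_j$. So evaluation at $\omega$ on $W\oplus K\ell_j$ factors through a functional $\varepsilon$ on some fibre $E^j_\gamma$. Its restriction to $W$ factors through the map $E_\gamma\to E^j_\gamma$. By uniqueness $\gamma=\gamma(\omega)$, and $\varepsilon_\omega$ is the composition of that map with $\varepsilon$. Applying it to $u_j(\gamma)$ gives
$$
\varepsilon_\omega\big(u_j(\gamma(\omega))\big)=(x(\omega)-y_j)\,\ell_j(\omega),
$$
which proves (3.3). $\Box$

\medskip
{\bf Proof of Theorem 3.1.} Let $s=\dim U$. Let $\Xi$ be the finite set formed by the non-regular elements of $S$ and the elements outside $S\cup\Omega'$, and let $b=|\Xi|$. Once a basis of $U$ is fixed, Lemma 3.6 is a first-order statement about internal objects. So it holds for almost all $\nu$, with the same constants $s$, $b$ and $h$. We fix such a $\nu>s+2b+h$ and keep the same notation for the corresponding finite objects. The set $B=S\cup T$ now has $N_\nu$ elements, and its Lagrange functions $\ell_j$, $j\in B$, form a basis of $V_\nu$.

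Extend $x$ to $\Omega_\nu$ by putting $x(j)=y_j$ on $B\setminus\Xi$ and $x=0$ on $\Xi$, and extend the elements of $U$ by zero. For $j\in B\setminus\Xi$ the function $(x-y_j)\ell_j$ vanishes on $B$, and so it belongs to $U+\C^\Xi$. There are at most $b$ other indices $j\in B$. Hence
$$
\dim(V_\nu+xV_\nu)\le N_\nu+s+2b.
$$

Suppose that $s+1$ of the numbers $y_j$ have the same value $y$. By (3.3), a nonzero combination $\ell$ of the corresponding $\ell_j$ satisfies $(x-y)\ell=0$ on $\Omega'$. Then $\ell$ is nonzero at no more than $s+1+b+h$ points. This contradicts the Haar property and (3.1). So $x$ takes no value more than $s+b+h$ times. We conclude that $V_\nu$ is $\nu$-structured, contrary to its choice. $\Box$

\section{Gaussian elimination with totally nonsingular matrices}

In this section Theorem 3.1 is applied to the graph of a matrix.

\medskip
{\bf Theorem 4.1.} {\it For all positive integers $k$ and $D$ there is an integer $r$ with the following property. If $A$ is a totally nonsingular complex matrix of any size, and a nonzero polynomial $P$ of degree at most $D$ in $k^2$ variables vanishes on all the $k$-blocks of $A$, then $A$ is $r$-Cauchy-like.

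Conversely, for every $r$ there is a nonzero polynomial which vanishes on all the $(3r+3)$-blocks of all totally nonsingular $r$-Cauchy-like matrices.}

{\bf Proof.} Let $A$ be $m\times n$. We may assume $m,n\ge2k$, since otherwise any distinct numbers $x_i,y_j$ will do. Let $\Omega$ be the disjoint union of the set $R$ of row indices and the set $C$ of column indices, and let
$$
V=\{(Av,v):\ v\in\C^n\}\subset\C^\Omega.
$$
Total nonsingularity says precisely that $V$ is a Haar space. If $x$ is given by the diagonals of $X$ and $Y$, then $x\cdot(Av,v)$ is congruent to $((XA-AY)v,0)$ modulo $V$. Thus $A$ is $r$-Cauchy-like if and only if $V$ is $r$-structured.

Set aside $k$ rows $I_0$ and $k$ columns $J_0$. The restriction of $V$ to $\Omega_1=\Omega\setminus(I_0\cup J_0)$ is a Haar space of dimension $n$. We check that it satisfies the hypothesis of Theorem 3.1 with $q=k$.

Let $S\subset\Omega_1$ have $n-k$ elements. Let $z(\omega)\in\C^k$ be the row vector of the values at $\omega$ of a basis of $V_S$. For a list $L$ of $k$ elements of $\Omega$, let $M_L$ be the matrix with rows $z(\omega)$, $\omega\in L$. It is nonsingular exactly when these elements are distinct and lie outside $S$. Take $k$ rows $I'$ and $k$ columns $J'$ outside $S$, in their natural order. The sets $I=S\cap R$ and $J=C\setminus(S\cup J')$ have the same size. The space $V_S$ corresponds to the vectors $v$ supported on $J\cup J'$ for which $Av$ vanishes on $I$. Eliminating the components of $v$ in $J$ gives
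$$
M_{I'}M_{J'}^{-1}=A[I'|J']-A[I'|J]\,A[I|J]^{-1}A[I|J'], \eqno(4.1)
$$
which is a $k$-block of $A$.

Let $\widehat P(M)$ be the product of the polynomials $P(\sigma M\tau)$ over all permutation matrices $\sigma$, $\tau$. Its degree is at most $D_1=(k!)^2D$. Consider
$$
F_1(M)=\det M\cdot\widehat P(MM_{J_0}^{-1}),\qquad
F_2(M)=(\det M)^{D_1+1}\,\widehat P(M_{I_0}M^{-1}).
$$
These are nonzero polynomials of degree at most $D_2=k(D_1+1)$, and they vanish on singular matrices. By (4.1), $F_1$ vanishes whenever all the rows of $M$ belong to $z(R)$, and $F_2$ vanishes whenever they all belong to $z(C)$.

It follows that some nonzero polynomial of degree at most $D_2$ vanishes on $z(R)$. Otherwise restriction to $z(R)$ would be injective on such polynomials. Its $k$th tensor power would then be injective too, which would force $F_1=0$. The same holds for $z(C)$. The product of the two polynomials is an equation $F_S$ of degree at most $2D_2$.

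Theorem 3.1 now gives a function $x$ on $\Omega_1$. Extend it to $I_0\cup J_0$ with new distinct values. This increases $\dim(V+xV)$ by at most $2k$, and the first assertion follows.

For the converse we use (2.1). The $r$-Cauchy-like matrices of order $n$ lie in finitely many images of rational maps, one for each pattern of coincidences $x_i=y_j$. Each map has at most $2n+2rn+rn$ variables. So their Zariski closure has dimension at most
$$
(3r+2)n. \eqno(4.2)
$$
For $n=3r+3$ this is less than $n^2$. Since blocks of $r$-Cauchy-like matrices are $r$-Cauchy-like, any nonzero polynomial vanishing on that closure has the required property. $\Box$

\medskip
{\bf Corollary 4.2.} {\it Let $\mathcal{C}$ be a class of totally nonsingular matrices which is closed under taking submatrices and Schur complements. Let $d(n)$ be the dimension of the Zariski closure of the set of its $n\times n$ members. Then either $d(n)=n^2$ for every $n$, or there is an $r$ such that all the members of $\mathcal{C}$ are $r$-Cauchy-like and $d(n)\le(3r+2)n$ for every $n$.}

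{\bf Proof.} If $d(k)<k^2$ for some $k$, one nonzero polynomial vanishes on all the $k$-blocks of all the members. Apply Theorem 4.1 and the bound (4.2). $\Box$

\medskip
By Schur's determinant formula, a Schur complement of a strictly totally positive matrix is strictly totally positive up to the signs of its rows and columns. Allowing all such signs does not change $d(n)$. Hence Corollary 4.2 also holds for classes of strictly totally positive matrices which are closed under submatrices and under Schur complements with the signs removed.

For kernels, the theorem produces an identity of Christoffel-Darboux type.

\medskip
{\bf Corollary 4.3.} {\it Let $\kappa(s,t)$ be continuous on a product of two intervals. Suppose that all the matrices $(\kappa(s_i,t_j))$ with increasing nodes are totally nonsingular, and that one nonzero polynomial of degree at most $D$ vanishes on all their $k$-blocks. Then, with $r$ as in Theorem 4.1,
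$$
\big(f_1(s)g_2(t)-f_2(s)g_1(t)\big)\,\kappa(s,t)=\sum_{i=1}^ru_i(s)v_i(t)
$$
for some continuous functions, where $f_1,f_2$ are linearly independent and so are $g_1,g_2$.}

{\bf Proof.} Restrict $s$ and $t$ to countable dense sets. We look for numbers $x(s)$ and $y(t)$, none repeated more than $r$ times, such that the kernel $(x(s)-y(t))\kappa(s,t)$ has rank at most $r$. These are countably many constructible conditions, and by Theorem 4.1 any finite number of them can be met. By compactness they can all be met in a countably generated extension of the countable field generated by their coefficients. Such an extension embeds in $\C$ over that field, so there is a complex solution.

A linear dependence among $r+1$ columns gives $xf_2=f_1$, where
$$
f_2(s)=\sum_jc_j\kappa(s,t_j),\qquad f_1(s)=\sum_jc_jy(t_j)\kappa(s,t_j).
$$
These functions are continuous. They are independent, because $f_2$ has at most $r$ zeros and $x$ has finite fibres. In the same way $yg_2=g_1$. The kernel $(f_1g_2-f_2g_1)\kappa$ equals $f_2g_2(x-y)\kappa$ on the dense set. By continuity it has rank at most $r$ everywhere. $\Box$

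\section{Bidiagonal decomposition of collocation matrices}

Neville elimination works with consecutive columns, so an algorithm for $\mathcal{BD}(A)$ gives no direct information about arbitrary $k$-blocks. However, Theorem 3.1 applies to each set of consecutive columns separately.

Let $f_1,\ldots,f_n$ be real analytic functions on an open interval. Assume that the system is {\it strictly totally positive}, that is, all the minors of $A=(f_j(t_i))$ are positive whenever $t_1<\cdots<t_n$. The span of a set of consecutive functions $f_a,\ldots,f_b$ will be called a {\it window}.

The part of $\mathcal{BD}(A)$ above the diagonal consists of the multipliers $\widetilde m_{i,j}$ of the Neville elimination of $A^T$ \cite{GP92,MM}. Starting from $g_{i,1}=f_i$, they are given for $1\le j<i\le n$ by
$$
\widetilde m_{i,j}=\frac{g_{i,j}(t_j)}{g_{i-1,j}(t_j)},\qquad
g_{i,j+1}=g_{i,j}-\widetilde m_{i,j}\,g_{i-1,j}. \eqno(5.1)
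$$
The function $g_{i,j}$ is $f_i$ plus a combination of $f_{i-j+1},\ldots,f_{i-1}$. It vanishes at $t_1,\ldots,t_{j-1}$ and depends on no other node.

We say that the system {\it admits sweeps of width $w$} if, for every $j$ and all fixed $t_1<\cdots<t_{j-1}$, there is a straight-line program with $w$ registers, valid for all $t_j>t_{j-1}$, such that:

\begin{itemize}
\item[-] The initial contents of the registers are arbitrary functions of $t_j$.

\item[-] The multipliers $\widetilde m_{j+1,j},\ldots,\widetilde m_{n,j}$ appear in the registers in this order, with at most $w$ arithmetic operations from each one to the next.

\item[-] Each operand is the content of a register or a number independent of $t_j$.
\end{itemize}

The initialization, and all the work which involves only the basis and the earlier nodes, are free. Subtractions are allowed. Below, $\Pi_d(x)$ is the span of $1,x,\ldots,x^d$.

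\medskip
{\bf Theorem 5.1.} {\it For every $w$ there is an integer $r$ with the following property. If an analytic strictly totally positive system, of any length, admits sweeps of width $w$, then each of its windows has the form
$$
V=v_1\Pi_{d_1}(x)\oplus\cdots\oplus v_\rho\Pi_{d_\rho}(x),\qquad\rho\le r, \eqno(5.2)
$$
where $v_1,\ldots,v_\rho\in V$ and $x$ is a nonconstant real meromorphic function, which may depend on the window.}

{\bf Proof.} Put $q=w+2$, and let $V$ be spanned by $f_a,\ldots,f_b$, with $N=b-a+1$. If $N$ is bounded in terms of $w$, we can take all $d_i=0$. So we assume that $N$ is large.

Let $j=N-q+1$, and let $S=\{t_1<\cdots<t_{j-1}\}$ be any set of $N-q$ nodes. The functions $g_{i,j}$, $b-q<i\le b$, form a basis of $V_S$. By (5.1), their successive quotients at $t_j$ are $w+1$ consecutive multipliers. These are rational functions of the $w$ numbers held in the registers when the first of them appears, with degrees bounded in terms of $w$. Counting monomials shows that $w+1$ such functions of $w$ variables satisfy a nonzero polynomial equation of bounded degree. After clearing denominators we get a nonzero equation among the $g_{i,j}$, of degree at most some $D(w)$. It holds to the right of $t_{j-1}$ and hence, by analyticity, on the whole interval.

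Let $r$ be the constant of Theorem 3.1, in its real form, for $q$ and $D(w)$. We may assume $N>r$. Choose a finite set $\Omega$ of more than $N+r$ nodes such that restriction to $\Omega$ is injective on the span of the products of two elements of $V$. The space $V|_\Omega$ is a Haar space. So it is $r$-structured, by means of a real function $x_0$. The space
$$
U=\{f\in V:\ x_0f|_\Omega\in V|_\Omega\}
$$
has dimension at least $N-r$. For $f\in U$, let $f^+\in V$ be the function which agrees with $x_0f$ on $\Omega$. If $f,g\in U$, then $f^+g-fg^+$ vanishes on $\Omega$, and therefore identically. Fix a nonzero $f\in U$ and put $x=f^+/f$. Then $xU\subset V$. The function $x$ is not constant, since it agrees with $x_0$ at more than $r$ points.

Finally, consider the pencil of maps $g\mapsto(\sigma+\tau x)g$ from $U$ to $V$. After complexification it is injective for every $(\sigma,\tau)\ne(0,0)$. Its Kronecker canonical form \cite{GAN} therefore has only blocks of size $(d_i+1)\times d_i$, with $d_i\ge0$. Their number is $N-\dim U\le r$. Each block corresponds to a chain $v_i,xv_i,\ldots,x^{d_i}v_i$, and together these chains form a basis of $V$. $\Box$

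\medskip
Away from the poles of $x$, the collocation matrix of each chain is a row-scaled Vandermonde matrix with nodes $x(t_i)$.

The proof uses the sweeps only to obtain the equations required by Theorem 3.1. Conversely, (5.2) implies such equations. If $\dim V_S=r+2$, there are independent $f,g\in V_S$ with $xf,xg\in V_S$, whenever $S$ avoids the poles of $x$. Then $f\cdot(xg)=g\cdot(xf)$ is a nontrivial quadratic relation.

\section{Examples}

In this section we illustrate both the conclusions and the hypotheses of the previous results.

\medskip
{\bf Example 6.1.} For the Said-Ball basis, the formulas in \cite{MM} express each $\widetilde m_{i,j}$ as a number independent of $t_j$ times one of
$$
t_j,\qquad\frac{t_j}{1-t_j},\qquad\frac1{1-t_j}.
$$
So this basis admits sweeps of width four in every degree, and Theorem 5.1 predicts (5.2) with a bound independent of the degree. In fact $\rho=1$ and $x=t$. Any $d+1$ consecutive Said-Ball polynomials, divided by their greatest common divisor, have degree at most $d$.

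\medskip
{\bf Example 6.2.} Consider the system $t^{\lambda_1},\ldots,t^{\lambda_n}$ on $(0,\infty)$, with real exponents $\lambda_1<\cdots<\lambda_n$. Suppose that it admits sweeps of width $w$ and that $n$ is large in terms of $w$. Take $x$ and $U$ from the proof of Theorem 5.1, applied to the whole span. After subtracting a constant, $x$ is asymptotic at infinity to a nonzero multiple of $t^\delta$, with $\delta\ne0$. At least $n-r$ of the $\lambda_i$ are leading exponents of elements of $U$, and for each of them $\lambda_i+\delta$ is again an exponent. Thus the exponents form at most $r$ arithmetic progressions with a common difference. In particular, the generalized Vandermonde matrices with $\lambda_i=2^i$ admit no sweeps of width independent of $n$.

\medskip
{\bf Example 6.3.} The polynomial bases $(1,t,\ldots,t^{n-1})M$, with $M$ strictly totally positive, are strictly totally positive on $(0,\infty)$. The span of their first $\lfloor n/2\rfloor$ functions ranges over an open subset of a Grassmannian of dimension $\lfloor n^2/4\rfloor$. A space (5.2) of dimension greater than $r$ is determined by the $d_i$, the polynomials $v_i$ and two polynomials with quotient $x$. This amounts to at most $(r+2)n$ real parameters. Hence, for fixed $w$ and large $n$, almost none of these bases admits sweeps of width $w$. This does not prevent accurate computation: given $\mathcal{BD}(M)$, the product algorithm of \cite{KOEV07} yields $\mathcal{BD}(A)$ accurately in $O(n^3)$ operations.

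\medskip
{\bf Example 6.4.} In Theorem 4.1 total nonsingularity cannot be replaced by nonsingularity, even for totally nonnegative matrices. Let $A$ be the upper bidiagonal matrix of order $n$ with ones on both diagonals. Its minors are $0$ or $1$, so every entry of every Schur complement which exists is a root of $z^3-z$. The matrix $XA-AY$ is bidiagonal. Up to sign, the entries on its two diagonals are the differences of consecutive terms of $y_1,x_1,y_2,x_2,\ldots,y_n,x_n$. If its rank is at most $r$, at most $2r$ of these entries are nonzero, and the list takes at most $2r+1$ values. Therefore $A$ is not $r$-Cauchy-like when $2n>r(2r+1)$.

\end{document}
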